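\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}

\title{Discounting at the Learning Rate:\\ Approximately Optimal Dual Control of Linearly Parameterized Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual control seeks the adaptive controller of least expected cost, which calls for dynamic programming over beliefs.
We show that its regret can be approximately matched by solving only optimal control problems for known models.
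The setting is a discrete-time nonlinear system over a finite horizon, with finitely many inputs, bounded costs and regressors, Gaussian noise, and $p$ unknown parameters that enter linearly and need not be matched.
The controller averages the Bellman residuals of the known-parameter value functions and minimizes this average on the estimated model, with a discount set by the learning rate.
For a strongly log-concave prior, its Bayesian regret on every such system is within a factor $p$, up to logarithms and a small additive tolerance, of the least regret of any adaptive controller.
The competitor is charged for its least favorable initial condition, which in episodic tasks adds at most the length of one episode.
A minimax version holds for any bounded parameter set, with $p^2$ in place of $p$.
For a class of finite-state systems with a Gaussian prior, the controller runs in polynomial time.
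On that class, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time controller can lower the exponent of $p$ or give the same guarantee against a competitor with a fixed initial condition.
\end{abstract}

\section{Introduction}

An input applied to an uncertain system moves the state and also determines what will be learned.
The controller that balances these two effects optimally is the dual controller of \citet{feldbaum}.
Its Bellman equation is posed on the space of posterior distributions and can rarely be solved.
Exact analyses, including recent ones \citep{rantzer,wang}, concern special linear problems.
Practical approximations \citep{tse,klenske} generally come without a bound on their distance from the optimum.

\citet{lopez} proposed a tractable alternative: compute a value function and an optimal policy for each parameter value, and let an adaptation law with an adjustable learning rate choose among them.
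They observed near-optimal behavior on the mountain car problem.
They left open its regret analysis, as well as the roles of reward shaping and of adaptive combinations of optimal policies.
Behind these questions is a more basic one.
Can known-model planning and online learning come close to the \emph{best possible} adaptive controller for the system at hand?

Most regret bounds do not answer this, because they describe the worst system in a class.
For nonlinear systems that are linear in the parameters, regret of order $\sqrt T$ is known with matched uncertainty \citep{boffi} and, through optimistic planning, in episodic tasks \citep{kakade}.
But the best rate depends on the system, even among linear ones \citep{simchowitz,cassel}, and optimism can be far from optimal on a given instance \citep{lattimore}.
Instance-optimal results are asymptotic \citep{graves} or have problem-dependent lower-order terms \citep{wagenmaker}.
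Information-directed sampling adapts to the regret regime of linear partial monitoring problems, which have no state \citep{russo,kirschner}.
The decision-estimation coefficient gives general upper and lower bounds for episodic problems, through a minimax problem over models and policies \citep{foster21,foster23}.

\paragraph{Contributions.}
We construct a controller from the family of known-parameter value functions and one further Bellman equation on the original state space, which is re-solved from time to time.
For a strongly log-concave prior, and every system in the scope below, it satisfies
\[
\text{Bayesian regret}\;\le\; c\,\Big(1+p\ln\big(1+TL^2/p\big)\Big)\,\ln(2T/\epsilon)\;R^*_\mu+\epsilon
\]
with a universal constant $c$ (Theorem~\ref{thm:bayes}).
Here $T$ is the horizon, $L$ bounds the normalized regressors, and $\epsilon\in(0,1]$ is a chosen tolerance.
The benchmark $R^*_\mu$ is the least Bayesian regret of any adaptive controller that is started, for each parameter value, from its least favorable time and state.
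No excitation, smoothness, matching or mixing condition is used.
In episodic tasks, $R^*_\mu$ exceeds the regret of the optimal dual controller by at most the length of one episode.
Theorem~\ref{thm:minimax} is a minimax counterpart for bounded parameter sets, with a factor of order $p^2$ up to logarithms.
Section~\ref{sec:limits} shows that selecting among known-parameter optimal policies can lose a factor of order $T$.
It also shows, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that polynomial-time controllers need both the exponent of $p$ in Theorem~\ref{thm:bayes} and some allowance for the initial condition.

Several ingredients are borrowed.
Averaging known-model action values is the $Q_{\rm MDP}$ heuristic \citep{littman}.
Weighing expected regret against information is due to \citet{russo}, and \citet{hao} plan in a mean model with an information bonus.
Ending a plan once something can be learned goes back to \citet{kearns}, and counting re-plans by a determinant to \citet{abbasi}.
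Charging each phase to the optimal adaptive policy is familiar from approximation algorithms for decision trees \citep{gupta}.
The new step is Lemma~\ref{lem:sandwich}.
A single discounted known-model value bounds the regret of a phase from above and the worst-start regret of every adaptive policy from below.

\paragraph{Scope.}
We treat discrete-time, finite-horizon systems with an observed state, finitely many inputs, and bounded costs and regressors.
The parameters act linearly through a channel with Gaussian noise.
The results concern regret, and no claim is made about asymptotic stability.

\paragraph{Notation.}
The Euclidean and Frobenius norms are both written $|\cdot|$.
For a probability measure $\nu$ on the parameters, $\nu[g]=\int g(\theta)\,\nu(d\theta)$.
Probability and expectation under policy $\pi$ and parameter $\theta$ are $\PP^\pi_\theta$ and $\E^\pi_\theta$.

\section{Dual Control Review}

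Consider the system
\begin{equation}\label{eq:plant}
y_t=\Delta(t,x_t,u_t)^\top\theta+\xi_t,\qquad x_{t+1}=F(t,x_t,u_t,y_t),\qquad t=0,\dots,T-1,
\end{equation}
with state $x_t\in\mathcal X$, input $u_t\in\mathcal U$, unknown constant parameter $\theta\in\R^p$, regressor $\Delta\in\R^{p\times q}$, and stage cost $\ell(t,x,u)$.
We abbreviate $\Delta_t=\Delta(t,x_t,u_t)$.
Two assumptions are in force throughout.

\begin{assumption}
The space $\mathcal X$ is standard Borel and $\mathcal U$ is finite.
The functions $F$, $\Delta$ and $\ell$ are known and Borel, with $0\le\ell\le1$ and $|\Delta|\le L$.
\end{assumption}

\begin{assumption}
The $\xi_t$ are independent $N(0,I_q)$ vectors, independent of $\theta$.
The controller observes $x_t$ before choosing $u_t$, and $y_t$ afterwards.
\end{assumption}

\begin{remark}
The noisy Euler discretization of $\dot x=f(x,u)-\Phi(x)^\top\theta$, the model class of \citet{lopez}, is
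\[
x_{t+1}=x_t+h\big(f(x_t,u_t)-\Phi(x_t)^\top\theta\big)+\sigma\sqrt h\,\xi_t .
\]
It has the form \eqref{eq:plant} with $\Delta=-\sqrt h\,\Phi/\sigma$, and $y_t$ can be read off from consecutive states.
Noise is needed only in the coordinates that $\theta$ enters, such as the velocity of the mountain car.
Since $\Delta$ may depend on $u$, unknown input gains are allowed.
\end{remark}

Write $P_\theta g(t,x,u)=\E\, g\big(t+1,F(t,x,u,\Delta(t,x,u)^\top\theta+\xi_t)\big)$.
When $\theta$ is known, the optimal value function solves
\begin{equation}\label{eq:hjb}
V_\theta(t,x)=\min_{u}\big\{\ell(t,x,u)+P_\theta V_\theta(t,x,u)\big\},\qquad V_\theta(T,\cdot)=0 .
\end{equation}

An \emph{adaptive policy} $\pi$ can be started at any $(s,x)$.
It chooses each input as a Borel function of its start, its observations since then, and a private random seed.
Its regret and its worst-start regret are
\[
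R^\pi_\theta(s,x)=\E^\pi_\theta\sum_{t=s}^{T-1}\ell(t,x_t,u_t)-V_\theta(s,x),
\qquad
\bar R^\pi_\theta=\sup_{s,x}R^\pi_\theta(s,x).
\]
Both lie in $[0,T]$.
Both are $LT^{3/2}$-Lipschitz in $\theta$, since by Pinsker's inequality $\PP^\pi_\theta$ and $\PP^\pi_{\theta'}$ differ by at most $\frac12L\sqrt T|\theta-\theta'|$ in total variation.
For a prior $\mu$, an initial state $x_0$ and a parameter set $\Theta$, define
\begin{equation}\label{eq:bench}
R^*_0=\inf_\pi\mu\big[R^\pi_\theta(0,x_0)\big],\qquad
R^*_\mu=\inf_\pi\mu\big[\bar R^\pi_\theta\big],\qquad
R^*_\Theta=\inf_\pi\sup_{\theta\in\Theta}\bar R^\pi_\theta .
\end{equation}
Minimizing Bayesian regret is the same as minimizing expected cost, so $R^*_0$ is the regret of the optimal dual controller.
We compete with $R^*_\mu$ and $R^*_\Theta$, and return to $R^*_0$ in Section~\ref{sec:resets}.
Approximating regret within a factor is more demanding than approximating cost within that factor, because regret can be a vanishing fraction of cost.

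\section{Theory}

\subsection{Preliminaries}

The family \eqref{eq:hjb} enters through its Bellman residual, the discrete-time analogue of the Hamiltonian,
\[
\HH_\theta(t,x,u)=\ell(t,x,u)+P_\theta V_\theta(t,x,u)-V_\theta(t,x)\in[0,T].
\]
Optimality of $V_\theta$ makes the residual nonnegative for \emph{every} input, which a general control Lyapunov function would not do.
We use the following standard identity.

\begin{proposition}\label{prop:identity}
For every adaptive policy, $R^\pi_\theta(s,x)=\E^\pi_\theta\sum_{t=s}^{T-1}\HH_\theta(t,x_t,u_t)$.
\end{proposition}
\begin{proof}
Since $\E^\pi_\theta P_\theta V_\theta(t,x_t,u_t)=\E^\pi_\theta V_\theta(t+1,x_{t+1})$, the sum telescopes.
\end{proof}

The design is easiest to motivate without noise.
The data then confine $\theta$ to an affine subspace.
All remaining models produce the same trajectory until some input distinguishes them.
Minimizing the posterior mean of $\sum_t\HH_\theta$, up to and including that input, is therefore a known-model problem.
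No policy does better over this stretch, and after at most $p$ such stretches $\theta$ is known.
With noise, information arrives gradually, and a discount takes the place of stopping.

Fix $\eta\in(0,1/16]$.

\begin{definition}[Dual Policy]
A \emph{belief} is a triple $(\nu,\hat\theta,\Gamma)$ consisting of a probability measure on $\R^p$, an estimate, and a positive definite matrix.
Put $\HH_\nu=\nu[\HH_\theta]$, and let $W$ solve
\begin{equation}\label{eq:dual}
W(t,x)=\min_u\Big\{\HH_\nu(t,x,u)+e^{-\tr(\Delta^\top\Gamma\Delta)/\eta}\,P_{\hat\theta}W(t,x,u)\Big\},\qquad W(T,\cdot)=0,
\end{equation}
where $\Delta=\Delta(t,x,u)$.
The \emph{dual policy} of the belief is the feedback that picks the first minimizer in \eqref{eq:dual}.
\end{definition}

Given a belief, write $z=\Gamma^{-1/2}(\theta-\hat\theta)$.
For a run started at $(s,x)$, define
\[
G_t=\sum_{j=s}^{t-1}\Gamma^{1/2}\Delta_j\Delta_j^\top\Gamma^{1/2},\qquad
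\rho_t=\tr G_t,\qquad
v_t=\sum_{j=s}^{t-1}\Gamma^{1/2}\Delta_j\big(y_j-\Delta_j^\top\hat\theta\big).
\]
Thus $\rho_t$ measures the information gathered, and $v_t$ accumulates the prediction errors.
Let $\FF_t$ be generated by the seed and the history up to and including $u_t$.
Then $\rho_{t+1}$ is $\FF_t$-measurable, and on $\FF_t$ the likelihood ratio is
\begin{equation}\label{eq:lr}
\frac{d\PP^\pi_\theta}{d\PP^\pi_{\hat\theta}}=Z_t(\theta)=\exp\big(z^\top v_t-\tfrac12z^\top G_tz\big).
\end{equation}
By \eqref{eq:dual}, the bounded process
\begin{equation}\label{eq:submart}
\sum_{j=s}^{t-1}e^{-\rho_j/\eta}\,\HH_\nu(j,x_j,u_j)+e^{-\rho_t/\eta}\,W(t,x_t)
\end{equation}
is a submartingale under $\PP^\pi_{\hat\theta}$ for every $\pi$, and a martingale for the dual policy.
So if
\[
C^\pi_\theta(s,x)=\E^\pi_{\hat\theta}\sum_{t=s}^{T-1}e^{-\rho_t/\eta}\,\HH_\theta(t,x_t,u_t)\in[0,T^2],
\]
then $W(s,x)=\min_\pi\nu[C^\pi_\theta(s,x)]$, and the dual policy attains the minimum.

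\begin{definition}[Phase]
A \emph{phase} started at time $s$ ends at the first time $\tau>s$ such that $\rho_\tau>\eta$, or $|v_\tau|>4\sqrt\eta$, or $\tau=T$.
It ends in an \emph{alarm} if $\rho_\tau\le\eta$ and $|v_\tau|>4\sqrt\eta$.
\end{definition}

\begin{lemma}\label{lem:alarm}
For each belief, policy and start, there is a matrix $\bar G\succeq0$ with $\tr\bar G\le\eta$ such that
\[
\PP^\pi_\theta(\text{alarm})\le\tfrac1{16}+\tfrac12\sqrt{z^\top\bar Gz}\qquad\text{for all }\theta .
\]
\end{lemma}
\begin{proof}
Let $\tau'=\tau$ if $\rho_\tau\le\eta$, and $\tau'=\tau-1$ otherwise.
This is a stopping time because $\rho_{t+1}$ is $\FF_t$-measurable.
We have $\rho_{\tau'}\le\eta$, and an alarm is the event $|v_{\tau'}|>4\sqrt\eta$.
Under $\PP^\pi_{\hat\theta}$, both $v_t$ and $|v_t|^2-\rho_t$ are martingales.
Hence $\E^\pi_{\hat\theta}|v_{\tau'}|^2\le\eta$, and an alarm has probability at most $1/16$.

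Put $\bar G=\E^\pi_{\hat\theta}G_{\tau'}$.
By \eqref{eq:lr}, the relative entropy of $\PP^\pi_{\hat\theta}$ with respect to $\PP^\pi_\theta$ on $\FF_{\tau'}$ is $\frac12z^\top\bar Gz$.
Pinsker's inequality completes the proof.
\end{proof}

Regret may come mostly from unlikely parameter values, so a total variation bound is too weak to compare regrets.
We need the weight of each event to change by only a bounded factor during a phase, up to a very small error.

\begin{definition}[Steady Belief]
A belief is \emph{$\delta$-steady} if
\begin{equation}\label{eq:steady}
e^{-2}\big(\nu[g]-\delta\big)\le\nu\big[g\,e^{z^\top v-z^\top Gz/2}\big]\le e\,\big(\nu[g]+\delta\big)
\end{equation}
for all Borel $g:\R^p\to[0,1]$, all $|v|\le4\sqrt\eta$, and all $G\succeq0$ with $\tr G\le\eta$.
\end{definition}

\begin{lemma}\label{lem:steady}
(a) If $\nu[e^{a^\top z}]\le e^{|a|^2/2}$ for all $a\in\R^p$, the belief is $\delta$-steady with $\delta=3e^{-1/(32\eta)}$.

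(b) If $|z|^2\le1/(16\eta)$ holds $\nu$-almost surely, the belief is $0$-steady.
\end{lemma}
\begin{proof}
Put $X=z^\top v$.
In case (b), $|X|\le1$ and $z^\top Gz\le1/16$, which gives \eqref{eq:steady}.

In case (a), let $k=1/(16\eta)\ge1$.
Then $\nu[e^{\pm kX}]\le e^{8k^2\eta}=e^{k/2}$, so
\[
\nu\big[e^X1_{X>1}\big]\le e^{1-k}\nu[e^{kX}]\le e\cdot e^{-k/2},\qquad \nu(X<-1)\le e^{-k/2}.
\]
The first estimate gives the upper bound in \eqref{eq:steady}.

For a unit vector $w$ and a standard normal $\zeta$,
\[
\nu\big[e^{(w^\top z)^2/4}\big]=\E\,\nu\big[e^{\zeta w^\top z/\sqrt2}\big]\le\E e^{\zeta^2/4}=\sqrt2 .
\]
Diagonalizing $G$ and applying Jensen's inequality gives $\nu[e^{z^\top Gz/(4\eta)}]\le\sqrt2$.
Hence $\nu(z^\top Gz>2)\le\sqrt2\,e^{-1/(2\eta)}$.
The exponential in \eqref{eq:steady} is therefore at least $e^{-2}$ outside a set of measure at most $\delta$, which gives the lower bound.
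\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:sandwich}
Let the belief be $\delta$-steady.
For every adaptive policy $\pi$,
\begin{equation}\label{eq:lower}
\sup_{s,x}W(s,x)\le15\,\nu\big[\bar R^\pi_\theta\big]+2T^2\delta .
\end{equation}
For every adaptive policy $\pi$ and every start $(s,x)$, the regret of the phase satisfies
\begin{equation}\label{eq:upper}
\nu\Big[\E^\pi_\theta\sum_{t=s}^{\tau-1}\HH_\theta(t,x_t,u_t)\Big]\le e^2\,\nu\big[C^\pi_\theta(s,x)\big]+e\,T^2\delta .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\pi$ and $(s,x)$.
Let $A$ be the left side of \eqref{eq:upper}, and let $B=\E^\pi_{\hat\theta}\sum_{t=s}^{\tau-1}\HH_\nu(t,x_t,u_t)$.
By \eqref{eq:lr} and Tonelli's theorem,
\[
A=\sum_{t=s}^{T-1}\E^\pi_{\hat\theta}\Big(1_{t<\tau}\;\nu\big[Z_t(\theta)\,\HH_\theta(t,x_t,u_t)\big]\Big).
\]
On $\{t<\tau\}$ we have $\tr G_t\le\eta$ and $|v_t|\le4\sqrt\eta$.
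Applying \eqref{eq:steady} to $g=\HH_\theta(t,x_t,u_t)/T$ and summing over $t$ yields
\begin{equation}\label{eq:AB}
e^{-2}\big(B-T^2\delta\big)\le A\le e\,\big(B+T^2\delta\big).
\end{equation}
Since $e^{-\rho_t/\eta}\ge e^{-1}$ for $t<\tau$, we have $B\le e\,\nu[C^\pi_\theta(s,x)]$.
This proves \eqref{eq:upper}.

Because $\HH_\theta\ge0$, Proposition~\ref{prop:identity} gives $A\le\nu[\bar R^\pi_\theta]$.
By \eqref{eq:AB}, $B\le e^2\nu[\bar R^\pi_\theta]+T^2\delta$.
Stopping the submartingale \eqref{eq:submart} at $\tau$ gives
\[
W(s,x)\le B+\E^\pi_{\hat\theta}\big(e^{-\rho_\tau/\eta}\,W(\tau,x_\tau)\big).
\]
Let $\bar W=\sup W\le T^2$.
At time $\tau$, either $\rho_\tau>\eta$, or there is an alarm, or $\tau=T$ and $W$ vanishes.
By Lemma~\ref{lem:alarm} with $z=0$, the last expectation is at most $(e^{-1}+\frac1{16})\bar W\le\frac12\bar W$.
Taking the supremum over $(s,x)$ gives $\bar W\le2e^2\nu[\bar R^\pi_\theta]+2T^2\delta$, and $2e^2<15$.
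\end{proof}

It remains to count phases.
Define the least-squares learning rate and the information bound
\[
\Gamma_t=\Big(I+\sum_{j<t}\Delta_j\Delta_j^\top\Big)^{-1},\qquad D=1+p\ln\big(1+TL^2/p\big),
\]
where the sum runs over all steps since the controller was started.

\begin{lemma}\label{lem:count}
Divide a run into consecutive phases, and let the phase that starts at time $s$ use $\Gamma=\Gamma_s$.
Then at most $2D/\eta$ phases end without an alarm.
\end{lemma}
\begin{proof}
A phase with $\rho_\tau>\eta$ increases $\ln\det\Gamma_t^{-1}$ by $\ln\det(I+G_\tau)\ge\ln(1+\eta)\ge\eta/2$.
This quantity starts at zero and never decreases.
By the arithmetic--geometric mean inequality it stays at most $D-1$.
Any other phase without an alarm ends at $T$.
The count is thus at most $2(D-1)/\eta+1\le2D/\eta$.
\end{proof}

\subsection{Bayesian Learning}

The first controller takes its belief from Bayes' rule.

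\begin{theorem}\label{thm:bayes}
Let the prior $\mu$ have density proportional to $\exp(-\frac12|\theta|^2-\psi(\theta))$, where $\psi:\R^p\to\R\cup\{+\infty\}$ is convex.
Fix $\epsilon\in(0,1]$ and set
\[
\lambda=\big\lceil\ln(200\,T^3/\epsilon)\big\rceil,\qquad \eta=\frac1{32\lambda}.
\]
At the start $s$ of each phase, let $\nu$ be the posterior, $\hat\theta$ its mean, and $\Gamma=\Gamma_s$.
Apply the dual policy of this belief until the phase ends.
Then, for every $x_0$, the resulting controller $\hat\pi$ satisfies
\begin{equation}\label{eq:main}
\mu\big[R^{\hat\pi}_\theta(0,x_0)\big]\le c\,D\lambda\,R^*_\mu+\epsilon,
\end{equation}
where $c$ is a universal constant.
The bound persists if each dual policy is replaced by a policy $\pi$ with
\begin{equation}\label{eq:tol}
\nu\big[C^\pi_\theta(s,x_s)\big]\le W(s,x_s)+\epsilon/(50T).
\end{equation}
\end{theorem}

\begin{proof}
\emph{One phase.}
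Condition on the history at the start of a phase, so that $\theta$ has law $\nu$.
Then $z$ has mean zero and density proportional to $e^{-|z|^2/2}$ times a log-concave function.
Lemma~\ref{lem:bl} in the Appendix gives $\nu[e^{a^\top z}]\le e^{|a|^2/2}$ and $\nu[zz^\top]\preceq I$.
By Lemma~\ref{lem:steady}(a), the belief is $\delta$-steady with $\delta=3e^{-\lambda}$.

Let $\pi^\circ$ be any competing adaptive policy.
Apply \eqref{eq:upper} to the policy in use, then \eqref{eq:tol}, and then \eqref{eq:lower} to $\pi^\circ$.
The conditional regret of the phase is at most
\[
111\,\nu\big[\bar R^{\pi^\circ}_\theta\big]+18\,T^2\delta+0.15\,\epsilon/T .
\]

\emph{Summing over phases.}
Let $K\le T$ be the number of phases, and let $\nu_k$ be the posterior at the start of the $k$-th.
The event $K\ge k$ is known at that time.
Under the joint law of $\theta$ and the run, we therefore have $\E(1_{K\ge k}\,\nu_k[\bar R^{\pi^\circ}_\theta])=\E(1_{K\ge k}\,\bar R^{\pi^\circ}_\theta)$.
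By Proposition~\ref{prop:identity},
\begin{equation}\label{eq:sum}
\mu\big[R^{\hat\pi}_\theta(0,x_0)\big]\le111\,\E\big(K\bar R^{\pi^\circ}_\theta\big)+54\,T^3e^{-\lambda}+0.15\,\epsilon .
\end{equation}

\emph{Counting phases.}
By Lemma~\ref{lem:alarm}, Jensen's inequality and $\nu[zz^\top]\preceq I$, each phase ends in an alarm with conditional probability at most $\frac1{16}+\frac12\sqrt\eta\le\frac14$.
Let $K_1=4D/\eta$, rounded up, so that $K_1\le5D/\eta$.
If $K>K_1$, Lemma~\ref{lem:count} shows that at least half of the first $K_1$ phases end in alarms.
By the Azuma--Hoeffding inequality, this has probability at most $e^{-K_1/8}\le e^{-\lambda}$.
Since $K\bar R^{\pi^\circ}_\theta\le T^2$,
\[
\E\big(K\bar R^{\pi^\circ}_\theta\big)\le160\,D\lambda\;\mu\big[\bar R^{\pi^\circ}_\theta\big]+T^2e^{-\lambda}.
\]
After substitution in \eqref{eq:sum}, the additive terms total at most $165\,T^3e^{-\lambda}+0.15\,\epsilon\le\epsilon$.
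Taking the infimum over $\pi^\circ$ proves \eqref{eq:main} with $c=111\cdot160$.
\end{proof}

The factor $D\lambda$ does not depend on the state space, the number of inputs, or the nonlinearity $F$.
It depends on the noise level only logarithmically, through $L$.
For the standard Gaussian prior, the estimate follows recursive least squares,
\[
\hat\theta_{t+1}=\hat\theta_t+\Gamma_{t+1}\Delta_t\big(y_t-\Delta_t^\top\hat\theta_t\big),
\]
so the matrix that sets the discount in \eqref{eq:dual} is the learning rate.
A learning rate also weights the stage cost in the Lyapunov analysis of \citet{lopez}.
Here the planner anticipates that weight.
It can avoid future regret either by acting well for all plausible models or by going where learning is fast.

\begin{remark}
Taking $\psi=+\infty$ outside a convex body encodes known parameter bounds.
If the body lies in the unit ball, its uniform and truncated Gaussian densities agree within a factor $e^{1/2}$.
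Since regrets are nonnegative, the same controller then satisfies \eqref{eq:main} for the uniform prior, with the right side multiplied by $e$.
Also, $D$ may be replaced by any sure bound on $1+\ln\det\Gamma_T^{-1}$.
With many basis functions, only their effective dimension matters.
\end{remark}

\subsection{Minimax Learning}

A guarantee for every parameter value follows when the posterior is replaced by least favorable weights.
No convexity is needed.
First let $\Theta$ consist of $N\ge2$ points of the unit ball.
Fix $\epsilon\in(0,1]$ and set
\[
\lambda=\big\lceil\ln(200\,NT^3/\epsilon)\big\rceil,\qquad \eta=\frac1{144\lambda}.
\]
At the start $s$ of a phase, let $\hat\theta$ minimize $\sum_{j<s}|y_j-\Delta_j^\top\theta|^2$ over $\Theta$.
Let $\Gamma=\Gamma_s$ and $\Theta_s=\{\theta\in\Theta:|z|^2\le9\lambda\}$, a set that contains $\hat\theta$.

Start from the uniform measure $\nu_1$ on $\Theta_s$.
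For $i=1,\dots,J$, let $\pi_i$ be the dual policy of $(\nu_i,\hat\theta,\Gamma)$, and update
\[
\nu_{i+1}(\theta)\propto\nu_i(\theta)\exp\Big(\sqrt{8\ln N/J}\;C^{\pi_i}_\theta(s,x_s)/T^2\Big).
\]
Choose $J$ so that $T^2\sqrt{\ln N/(2J)}\le\epsilon/(50T)$.
The controller draws one of $\pi_1,\dots,\pi_J$ uniformly and applies it until the phase ends.

\begin{theorem}\label{thm:minimax}
For $N$ points in the unit ball, this controller satisfies
\begin{equation}\label{eq:minimax}
\max_{\theta\in\Theta}\bar R^{\hat\pi}_\theta\le c\,D\lambda\,R^*_\Theta+\epsilon,
\end{equation}
where $c$ is a universal constant.
For an arbitrary subset $\Theta$ of the unit ball, the controller built on a suitable finite subset satisfies
\[
\sup_{\theta\in\Theta}\bar R^{\hat\pi}_\theta\le c'\,p^2\ln^2\!\big(2T(1+L)/\epsilon\big)\,R^*_\Theta+2\epsilon,
\]
where $c'$ is a universal constant.
\end{theorem}

\begin{proof}
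Fix the true $\theta\in\Theta$ and any start.
Call a phase \emph{good} if $\theta\in\Theta_s$.

For $\theta'\in\Theta$, let $Q_t=\sum_{j<t}|\Delta_j^\top(\theta'-\theta)|^2$ and $S_t=\sum_{j<t}(\theta'-\theta)^\top\Delta_j\xi_j$.
The process $\exp(S_t/2-Q_t/8)$ is a positive martingale of mean one.
By the maximal inequality, with probability at least $1-Ne^{-\lambda}$ it stays below $e^\lambda$ for all $t$ and all $\theta'$.
If $\theta'$ is the least-squares estimate at time $t$, then $Q_t\le2S_t$, so on this event $Q_t\le8\lambda$.
It follows that $|z|^2\le4+8\lambda\le9\lambda$, and every phase is good.
Phases that are not good thus contribute at most $T^2Ne^{-\lambda}\le\epsilon/200$ to the regret.

Consider a good phase.
Since $9\lambda=1/(16\eta)$, every measure on $\Theta_s$ gives a $0$-steady belief by Lemma~\ref{lem:steady}(b).
Then \eqref{eq:lower} gives $\nu_i[C^{\pi_i}_{\theta'}(s,x_s)]\le15R^*_\Theta$ for each $i$, where $\theta'$ is the variable of integration.
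Lemma~\ref{lem:hedge} in the Appendix yields, at the true parameter,
\[
\frac1J\sum_{i=1}^JC^{\pi_i}_\theta(s,x_s)\le15R^*_\Theta+\frac{\epsilon}{50T}.
\]
Apply \eqref{eq:upper} with $\nu$ the point mass at $\theta$.
The conditional regret of the phase is at most $111R^*_\Theta+0.15\,\epsilon/T$.

By Lemma~\ref{lem:alarm}, a good phase ends in an alarm with conditional probability at most $\frac1{16}+\frac12\sqrt{9\lambda\eta}<\frac14$.
By Lemma~\ref{lem:count}, the expected number of good phases is then at most $\frac43\cdot2D/\eta=384D\lambda$.
There are never more than $T$ phases, so summing proves \eqref{eq:minimax}.

For general $\Theta$, take a maximal $r$-separated subset with $r=\epsilon/((1+L)T^{3/2})$.
It has at most $(1+2/r)^p$ points, and its benchmark is at most $R^*_\Theta$.
If it has only one point, use that model's optimal policy.
Lipschitz continuity of $\bar R^{\hat\pi}_\theta$ extends the bound to all of $\Theta$ at the price of a further $\epsilon$.
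\end{proof}

The proof also gives an approximate formula for the least achievable regret.
For finite $\Theta$, let $W^*$ be the supremum of $W(t,x)$ over all $(t,x)$ and all beliefs with $\nu$ carried by $\{\theta\in\Theta:|z|^2\le1/(16\eta)\}$.
Rescaling $\Gamma$ shows that $W^*$ does not depend on $\eta$.
Using $W^*$ in place of $15R^*_\Theta$ above, together with \eqref{eq:lower}, gives
\[
W^*/15\;\le\;R^*_\Theta\;\le\;c\,D\lambda\,W^*+\epsilon .
\]
Known-model Bellman equations thus determine the minimax regret up to the factor $D\lambda$ and the tolerance.

\subsection{Incorporating Resets}\label{sec:resets}

Call the task \emph{episodic} with episode length $T_0$ if three conditions hold.
The horizon $T$ is a multiple of $T_0$, the functions $F$, $\Delta$ and $\ell$ are $T_0$-periodic in $t$, and $F\equiv x_0$ whenever $t+1$ is a multiple of $T_0$.

\begin{corollary}
In an episodic task, the controller of Theorem~\ref{thm:bayes} satisfies
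\[
\mu\big[R^{\hat\pi}_\theta(0,x_0)\big]\le c\,D\lambda\,(R^*_0+T_0)+\epsilon .
\]
Likewise, $R^*_\Theta$ in Theorem~\ref{thm:minimax} may be replaced by $T_0+\inf_\pi\sup_{\theta\in\Theta}R^\pi_\theta(0,x_0)$.
\end{corollary}
\begin{proof}
The residual $\HH_\theta$ is $T_0$-periodic in $t$.
Given $\pi$, let $\pi'$ finish its first episode arbitrarily and then run $\pi$ as if from $(0,x_0)$.
The first episode contributes at most $T_0$ to the regret.
The rest is an initial segment of the nonnegative sum in Proposition~\ref{prop:identity}.
Hence $\bar R^{\pi'}_\theta\le T_0+R^\pi_\theta(0,x_0)$ for all $\theta$.
\end{proof}

Fix an episodic system and a prior as in Theorem~\ref{thm:bayes}.
If the optimal dual controller has regret $O(T^a)$ for some $a\ge0$, then ours has regret $O(T^a\ln^2T)$.
The same design serves for every $a$.

\section{Limits: Probing and Computation}\label{sec:limits}

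\paragraph{Overview.}
In this section the prior is $N(0,I_p)$ and the system is a \emph{sign system}.
This means that $\mathcal X$ is finite, $q=1$, and $F$ depends on $y$ only through its sign.
The data are rational and are given as tables for each $t$.
For an observation $y=La+\xi$, let $\chi(a)=\PP(\xi>L|a|)$ be the probability of reading the sign of $a$ wrongly.
For a standard normal $a$,
\begin{equation}\label{eq:chi}
\E\chi(a)\le\frac{2}{\sqrt{2\pi}}\int_0^\infty\PP(\xi>Lr)\,dr=\frac1{\pi L}\le\frac1{3L}.
\end{equation}
Two independent readings disagree with probability at most $2\chi(a)$.

\paragraph{Selecting among optimal policies is not enough.}
Certainty equivalence, posterior sampling and optimism over models all apply inputs that are optimal for some parameter value.
The following example, in the spirit of the revealing actions of \citet{russo}, shows what this restriction can cost.

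\begin{proposition}
For each $T\ge4$ there is a sign system with $p=1$ and $L=T$ for which $R^*_\mu\le2/T$, so that Theorem~\ref{thm:bayes} gives Bayesian regret $O(\ln^2T/T)$.
Every controller whose first input is optimal for some known parameter value has Bayesian regret at least $2/5$.
\end{proposition}
\begin{proof}
The states are \emph{wait} (the initial state), \emph{crash} and \emph{done}, and $\Delta\equiv T$.
At \emph{wait}, the input \emph{probe} costs $1/T$ and leaves the state unchanged.
The inputs $u=\pm1$ are free, and lead to \emph{done} if $uy>0$ and to \emph{crash} otherwise.
The state \emph{crash} costs $1$ and leads to \emph{done}, which is free and absorbing.

Probing once and then committing to the observed sign has regret at most $1/T+2\chi(\theta)$ from every start.
By \eqref{eq:chi}, $R^*_\mu\le2/T$.
Take $\epsilon=1/T$ in Theorem~\ref{thm:bayes}.

With $\theta$ known, $V_\theta(1,\text{wait})=\min\{\chi(\theta),(T-2)/T\}=\chi(\theta)$.
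So probing at time $0$ is never optimal, and $V_\theta(0,\text{wait})=\chi(\theta)$.
A controller that commits at time $0$ has expected cost $1/2$.
Its Bayesian regret is at least $1/2-1/(3T)\ge2/5$.
\end{proof}

\paragraph{Computation.}
A \emph{polynomial-time controller} is a randomized algorithm that receives the tables, reads polynomially many digits of each observation, and spends polynomial time in total.

\begin{proposition}
For sign systems with the standard Gaussian prior, \eqref{eq:main} is achieved in time polynomial in the size of the tables and in $1/\epsilon$.
\end{proposition}
\begin{proof}
The posterior is $N(\hat\theta_s,\Gamma_s)$.
Draw $J$ samples from it, solve \eqref{eq:hjb} for each, and average their residuals.
By Hoeffding's inequality, the expected maximal error in $\HH_\nu$ is at most $T\sqrt{\ln(2T|\mathcal X||\mathcal U|)/(2J)}$.
A uniform error $\zeta$ in the stage cost of \eqref{eq:dual} makes the computed policy at most $2T\zeta$ suboptimal.
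So a polynomial $J$ gives a randomized policy that satisfies \eqref{eq:tol}.
Exponentially small errors in the samples, transition probabilities and discount factors fit within the same tolerance.

The test $\rho_t>\eta$ involves only rationals.
The test on $|v_t|$ may be resolved either way between $3\sqrt\eta$ and $4\sqrt\eta$.
This changes $1/16$ to $1/9$ in Lemma~\ref{lem:alarm}.
The later proofs are unaffected, since $e^{-1}+\frac19<\frac12$ and $\frac19+\frac18<\frac14$.
\end{proof}

The $J$ known-model problems are independent, so they can be solved in parallel, as \citet{lopez} envisaged.
The next theorem shows that the two main concessions in \eqref{eq:main} are forced.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$ and $\kappa\ge1$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time controller satisfies (a) on all sign systems with the standard Gaussian prior, and none satisfies (b):
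\begin{align*}
\text{(a)}\quad&\mu\big[R_\theta(0,x_0)\big]\le\kappa\,p^{1-\alpha}\ln^\kappa(2+pTL)\,(R^*_\mu+1),\\
\text{(b)}\quad&\mu\big[R_\theta(0,x_0)\big]\le\kappa\,(pT)^\kappa\ln^\kappa(2+L)\,R^*_0+\tfrac1{100}.
\end{align*}
\end{theorem}

\begin{proof}
It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses \citep{hastad}.
Take such a formula with $n$ variables and $m$ clauses.
By adding unused variables, assume $n\ge m$.

\emph{The system.}
There are $M$ rounds, and one parameter $\theta_{k,\omega}$ for each round $k$ and literal $\omega$.
Thus $p=2nM$.
Round $k$ proceeds as follows.
\begin{enumerate}
\item For each variable in turn, the controller picks one of its two literals $\omega$ and observes $L\theta_{k,\omega}+\xi$.
The state does not record these choices.
\item During $\lceil\log_2m\rceil$ steps with $\Delta=0$, the state records the signs of the noise.
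These fair bits select a clause, each clause having probability at least $1/(2m)$.
\item The controller names a literal $\omega$ of that clause and predicts the sign of a fresh observation $L\theta_{k,\omega}+\xi$.
\item One further step costs $1$ if the prediction was wrong.
\end{enumerate}
All other costs are zero.
With $\theta$ known, one can name the first literal and predict the sign of its parameter.
So $\mu[V_\theta(0,x_0)]\le M/(3L)$ by \eqref{eq:chi}.

\emph{Satisfiable formulas.}
Inspect the literals that a satisfying assignment makes true.
Name the first such literal in the selected clause, and predict the sign seen earlier.
Each complete round has Bayesian expected cost at most $2/(3L)$.
From any start, the cost is at most $1$ for the current round plus the costs of the later complete rounds.
Hence
\[
R^*_0\le M/L,\qquad R^*_\mu\le1+M/L .
\]

\emph{The other formulas.}
Under any policy, the literals inspected in a round form an assignment, and it is fixed before the clause is drawn.
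With probability at least $1/20$, the clause contains none of them.
The named parameter is then independent of the history, and the prediction fails with probability $1/2$.
So every policy has expected cost at least $M/40$.

\emph{Conclusion.}
For (a), take $M=L=n^j$ with an integer $j\ge2/\alpha$.
Then $p^{1-\alpha}\le2M/n$ and $\ln(2+pTL)=O(\ln n)$.
On satisfiable formulas, a controller obeying (a) has expected cost $o(M)$.
For (b), take $M=1$ and $L=2^n$.
On satisfiable formulas, a controller obeying (b) has expected cost at most $\frac1{100}+o(1)$.

In both cases the tables have polynomial size and the cost lies in $[0,M]$.
Sampling $\theta$ and the noise to polynomially many digits simulates the closed loop with negligible error.
For large $n$, a constant number of simulations separates the two kinds of formula with probability at least $2/3$.
\end{proof}

\section{Discussion}

For the systems considered here, known-model planning suffices to approximate the regret of optimal dual control.
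The known-parameter value functions supply the stage cost, the estimate supplies the dynamics, and the learning rate supplies the discount.
With a strongly log-concave prior, the loss against the worst-start benchmark is a factor $p$ up to logarithms, plus a small tolerance.
For polynomial-time controllers, that exponent cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain.
The constants are large and were not optimized, and no simulations are reported.
We do not know whether the minimax factor for general parameter sets can be reduced from $p^2$ to $p$, and that controller may use exponentially many models.
Bounded costs and regressors exclude global stabilization problems such as the unconstrained linear-quadratic regulator.
Treating these would require a benchmark that weights initial conditions, since by Theorem~\ref{thm:hard}(b) one cannot in general simply fix the initial state.

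\section*{Appendix}

\begin{lemma}[\citealp{brascamp}]\label{lem:bl}
Let $z$ have mean zero and density proportional to $e^{-|z|^2/2}$ times a log-concave function.
Then $\E zz^\top\preceq I$, and $\E e^{a^\top z}\le e^{|a|^2/2}$ for all $a$.
\end{lemma}

The covariance bound is the Brascamp--Lieb inequality.
It applies to every exponential tilt of the density, so $a\mapsto\ln\E e^{a^\top z}$ has Hessian at most $I$.
This gives the second bound.

\begin{lemma}[{\citealp[Theorem 2.2]{cesa}}]\label{lem:hedge}
Let $g_1,\dots,g_J$ be $[0,1]$-valued functions on a set of at most $N$ points.
Let $\nu_1$ be uniform and $\nu_{i+1}\propto\nu_i\exp(\sqrt{8\ln N/J}\,g_i)$.
Then
\[
\max_\theta\frac1J\sum_{i=1}^Jg_i(\theta)\le\frac1J\sum_{i=1}^J\nu_i[g_i]+\sqrt{\frac{\ln N}{2J}} .
\]
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

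\bibitem[Boffi et~al.(2021)]{boffi}
N.~M. Boffi, S.~Tu, and J.-J.~E. Slotine. Regret bounds for adaptive nonlinear control. In \emph{L4DC}, 2021.

\bibitem[Brascamp and Lieb(1976)]{brascamp}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4), 1976.

\bibitem[Cassel et~al.(2020)]{cassel}
A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, 2020.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Feldbaum(1960)]{feldbaum}
A.~A. Feldbaum. Dual control theory I. \emph{Avtomatika i Telemekhanika}, 21(9), 1960.

\bibitem[Foster et~al.(2021)]{foster21}
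D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et~al.(2023)]{foster23}
D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{COLT}, 2023.

\bibitem[Graves and Lai(1997)]{graves}
T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35(3), 1997.

\bibitem[Gupta et~al.(2017)]{gupta}
A.~Gupta, V.~Nagarajan, and R.~Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. \emph{Mathematics of Operations Research}, 42(3), 2017.

\bibitem[Hao and Lattimore(2022)]{hao}
B.~Hao and T.~Lattimore. Regret bounds for information-directed reinforcement learning. In \emph{NeurIPS}, 2022.

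\bibitem[H{\aa}stad(2001)]{hastad}
J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem[Kakade et~al.(2020)]{kakade}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.

\bibitem[Kearns and Singh(2002)]{kearns}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

\bibitem[Kirschner et~al.(2020)]{kirschner}
J.~Kirschner, T.~Lattimore, and A.~Krause. Information directed sampling for linear partial monitoring. In \emph{COLT}, 2020.

\bibitem[Klenske and Hennig(2016)]{klenske}
E.~D. Klenske and P.~Hennig. Dual control for approximate Bayesian reinforcement learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Lattimore and Szepesv\'ari(2017)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In \emph{AISTATS}, 2017.

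\bibitem[Littman et~al.(1995)]{littman}
M.~L. Littman, A.~R. Cassandra, and L.~P. Kaelbling. Learning policies for partially observable environments: Scaling up. In \emph{ICML}, 1995.

\bibitem[Lopez and Slotine(2021)]{lopez}
B.~T. Lopez and J.-J.~E. Slotine. Adaptive variants of optimal feedback policies. arXiv:2104.02709, 2021.

\bibitem[Rantzer(2026)]{rantzer}
A.~Rantzer. Minimax optimal dual control: The single input case. arXiv:2604.18550, 2026.

\bibitem[Russo and Van~Roy(2018)]{russo}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{Operations Research}, 66(1), 2018.

\bibitem[Simchowitz and Foster(2020)]{simchowitz}
M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020.

\bibitem[Tse and Bar-Shalom(1973)]{tse}
E.~Tse and Y.~Bar-Shalom. An actively adaptive control for linear systems with random parameters via the dual control approach. \emph{IEEE Transactions on Automatic Control}, 18(2), 1973.

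\bibitem[Wagenmaker and Foster(2023)]{wagenmaker}
A.~Wagenmaker and D.~J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In \emph{COLT}, 2023.

\bibitem[Wang et~al.(2026)]{wang}
Y.~Wang, Y.~Li, and H.~Hjalmarsson. Dynamic programming for a linear-Gaussian dual control problem. arXiv:2610.18630, 2026.

\end{thebibliography}

\end{document}
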